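\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\Var}{Var}

\title{Periodic Q-Learning via a Random-Walk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Periodic Q-learning (PQ-learning) is the tabular form of Q-learning with a target network. Lee and He bounded its sample complexity by analyzing each period as stochastic gradient descent, and later work has refined that analysis. We give a shorter proof of their theorem, for the same algorithm, step-sizes and sampling distributions. Within a period, the error in one table entry, measured in units of the step-size, spreads no faster than a random walk. This bounds the error of each period without reference to a loss function or to the accuracy of earlier periods, and the Bellman contraction finishes the proof. The resulting sample bound is smaller than the original by a factor of at least $8|\cS||\cA|$.
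\end{abstract}

\section{Introduction}

Deep Q-learning \citep{mnih} departs from classical Q-learning \citep{watkins} by computing its targets from a frozen copy of the value estimate, which is refreshed only occasionally. \citet{leehe} isolated this device in the tabular setting, named the resulting method \emph{periodic Q-learning}, and proved a finite-sample guarantee for it. This note gives a short, elementary proof of that guarantee.

Consider a Markov decision process with finite state and action spaces $\cS$ and $\cA$, transition probabilities $P_a(s,s')$, rewards $r(s,a)\in[-1,1]$, and discount factor $\gamma\in(0,1)$. State-action pairs are sampled from a distribution $d$ with full support. Write
\[
n:=|\cS||\cA|,\qquad H:=\frac1{1-\gamma},\qquad c:=\min_{s,a}d(s,a),\qquad L:=\max_{s,a}d(s,a).
\]
The algorithm runs for $T$ periods of $N$ steps each.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
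\textbf{Algorithm 1: PQ-learning.} Start from any $Q_0$ with $\|Q_0\|_\infty\le H$. For $k=0,\dots,T-1$:
\begin{enumerate}
\item Set $Q_{k,0}=Q_k$.
\item For $t=0,\dots,N-1$, draw $x_t=(s_t,a_t)\sim d$ and $s_t'\sim P_{a_t}(s_t,\cdot)$, independently of the past. Leave all entries other than $x_t$ unchanged, and set
\[
Q_{k,t+1}(x_t)=(1-\beta_t)Q_{k,t}(x_t)+\beta_t y_t,\qquad
y_t:=r(x_t)+\gamma\max_{a'}Q_k(s_t',a').
\]
\item Set $Q_{k+1}=Q_{k,N}$.
\end{enumerate}
\end{minipage}}
\end{center}

The main theorem of \citet{leehe} states that, with the step-sizes \eqref{eq:steps} below,
\begin{equation}\label{eq:count}
\frac{2048\,|\cS||\cA|}{\varepsilon^2(1-\gamma)^4\ln\gamma^{-1}}\,\frac{L}{c^3}\,
\ln\Big(\frac{4}{(1-\gamma)\varepsilon}\Big)
\end{equation}
samples suffice for $\E\|Q_T-Q^*\|_\infty\le\varepsilon$, where $Q^*$ is the optimal Q-function. The difficulty lies in showing that one period approximates one Bellman update. We do this by following a single entry and dividing its error by the step-size. A step never increases the magnitude of this rescaled error in conditional mean, and it adds at most a constant to the variance. Adding up $N$ such constants gives the required estimate.

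\begin{table}[t]
\centering\small
\caption{The steps used in analyses of PQ-learning with randomly sampled pairs.}\label{tab}
\smallskip
\begin{tabular}{p{3.7cm}p{3.3cm}p{3.7cm}p{3.9cm}}
\hline
Analysis & Noise bound & Inner rate & Control of feedback\\
\hline
\citet{leehe};\newline \citet[Thm.~1]{lixuyu} & involves the gradient and $\|Q_k-Q^*\|_\infty$ & smoothness, strong convexity, induction & separate moment bound on the targets\\[2pt]
\citet{weissmann} & involves $\|Q_k-Q^*\|_\infty$ & drift inequality, induction & larger contraction factor, minimum period length\\[2pt]
This note & constant & variances add & not needed\\
\hline
\end{tabular}
\end{table}

\paragraph{Related works.}
\citet{leehe} apply the theory of stochastic gradient descent to a mean-squared Bellman loss. Their noise bound involves $\|Q_k-Q^*\|_\infty$, so the outer error feeds back into the inner analysis and needs a moment estimate of its own. \citet{lixuyu} follow the same route with a sharper noise bound, reducing $n^3$ to $n^2$ under uniform sampling.

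The closest analysis, and the simplest earlier one we know, is that of \citet{weissmann}. They expand the squared error coordinatewise to obtain a drift inequality, and verify a $1/t$ rate by induction. They then absorb the feedback term into a contraction factor larger than $\gamma$, which requires a minimum period length. \citet{wille} extend this analysis to more step-sizes and to Markovian samples, with an inner bound that keeps the feedback term. Both papers cover settings more general than ours, as do \citet{chen} and \citet{yang}, who allow linear function approximation. Table~\ref{tab} lists the steps that the present proof removes.

The tools we use are known. The split into inner and outer iterations is that of \citet{leehe}, and the outer estimate is the usual one for approximate value iteration \citep{bt}. Boundedness of Q-learning iterates is classical \citep{gosavi}. \citet[Thm.~2]{lixuyu} use it for a different algorithm, which sweeps through all pairs in order. There they combine it with a concentration lemma of \citet{wainwright}, under the condition $1-\beta_t\le\beta_t/\beta_{t-1}$, which is the synchronous counterpart of our bound on the conditional mean. Weighting a stochastic recursion so that it telescopes is the device of \citet{lsb}. Lemma~\ref{lem:policy} goes back to \citet{singhyee}. Our contribution is to observe that boundedness and rescaling reduce the whole inner analysis of Algorithm~1 to the scalar inequality \eqref{eq:walk}.

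\section{Periodic Q-learning}

The Bellman operator is
\[
(\T Q)(s,a):=r(s,a)+\gamma\sum_{s'}P_a(s,s')\max_{a'}Q(s',a').
\]
We use the textbook facts that $\T$ is a $\gamma$-contraction in $\|\cdot\|_\infty$, that $\T Q^*=Q^*$, and that $\|Q^*\|_\infty\le H$ \citep{puterman}. The step-sizes throughout are those of Lee and He:
\begin{equation}\label{eq:steps}
\beta_t=\frac{\beta}{\lambda+t},\qquad \beta=\frac2c,\qquad \lambda=\frac{16L}{c^2}=4L\beta^2 .
\end{equation}
Since $\lambda/\beta=8L/c\ge8$, we have $0<\beta_t\le1$, and $1\le\beta d(x)\le\lambda$ for every pair $x$.

The algorithm never leaves $[-H,H]$. Indeed, if all entries so far lie in this interval, then $|y_t|\le1+\gamma H=H$, and the new entry is a convex combination of $y_t$ and the old entry. The same bound $1+\gamma H$ applies to $\T Q_k$. Hence, on every sample path,
\begin{equation}\label{eq:box}
\|Q_{k,t}\|_\infty\le H,\qquad |y_t|\le H,\qquad \|\T Q_k\|_\infty\le H .
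\end{equation}

\paragraph{Remark.}
The pseudocode in \citet{leehe} has a misprinted minus sign before the temporal difference. Algorithm~1 is the gradient step that they define in their Section~2 and go on to analyze.

\section{Main Results}

We first state the outer and inner estimates. Neither depends on the other.

\begin{proposition}[Outer iteration]\label{prop:outer}
If $\E\|Q_{k+1}-\T Q_k\|_\infty\le\eta$ for all $k<T$, then
\[
\E\|Q_T-Q^*\|_\infty\le 2H\gamma^T+H\eta .
\]
\end{proposition}

\begin{proposition}[Inner iteration]\label{prop:inner}
For every $N\ge1$ and every period $k$,
\[
\E\|Q_{k+1}-\T Q_k\|_\infty\le 2H\sqrt{n\lambda/N}.
\]
\end{proposition}

Together they give the theorem of Lee and He, with a factor $8/c\ge 8n$ to spare.

\begin{theorem}[Sample Complexity I]\label{thm:main}
For $\varepsilon>0$, let
\[
N_\varepsilon:=\frac{2048\,|\cS||\cA|}{\varepsilon^2(1-\gamma)^4}\,\frac{L}{c^3},
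\qquad
T_\varepsilon:=\frac1{\ln\gamma^{-1}}\ln\Big(\frac4{(1-\gamma)\varepsilon}\Big).
\]
If $N\ge N_\varepsilon$ and $T\ge T_\varepsilon$, then $\E\|Q_T-Q^*\|_\infty\le\varepsilon$. The conclusion already holds for $N\ge cN_\varepsilon/8$.
\end{theorem}

The algorithm uses $NT$ samples, and $N_\varepsilon T_\varepsilon$ is exactly \eqref{eq:count}. Lee and He leave the rounding of $N$ and $T$ to integers implicit. It cannot always be ignored, because \eqref{eq:count} tends to zero as $\gamma\to0$. However, the spare factor absorbs it whenever $T_\varepsilon\ge1$. In that case $\varepsilon<4H$, so $nL\ge1$ gives $cN_\varepsilon/8\ge1$, and therefore $\lceil cN_\varepsilon/8\rceil\lceil T_\varepsilon\rceil\le N_\varepsilon T_\varepsilon/2$.

Their guarantee for policies follows in the usual way. Let $\pi_Q$ be a greedy policy for $Q$, let $V^\pi$ be the value function of a policy $\pi$, and let $V^*(s)=\max_aQ^*(s,a)$ be the optimal value function.

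\begin{lemma}\label{lem:policy}
For every $Q$, we have $\|V^{\pi_Q}-V^*\|_\infty\le2H\|Q-Q^*\|_\infty$.
\end{lemma}

\begin{theorem}[Sample Complexity II]\label{thm:policy}
Let $\varepsilon>0$ and $\varepsilon'=(1-\gamma)\varepsilon/2$. If $N\ge cN_{\varepsilon'}/8$ and $T\ge T_{\varepsilon'}$, then $\E\|V^{\pi_{Q_T}}-V^*\|_\infty\le\varepsilon$. In particular, with rounding treated as above, a sufficient number of samples is
\[
N_{\varepsilon'}T_{\varepsilon'}=
\frac{8192\,|\cS||\cA|}{\varepsilon^2(1-\gamma)^6\ln\gamma^{-1}}\,\frac{L}{c^3}\,
\ln\Big(\frac{8}{(1-\gamma)^2\varepsilon}\Big).
\]
\end{theorem}

\section{Technical Proofs}

\subsection{Proof of Proposition~\ref{prop:outer}}

The triangle inequality and the contraction property give
$\E\|Q_{k+1}-Q^*\|_\infty\le\eta+\gamma\,\E\|Q_k-Q^*\|_\infty$.
Iterate, using $\|Q_0-Q^*\|_\infty\le2H$ and $\sum_{j\ge0}\gamma^j=H$. \hfill$\blacksquare$

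\subsection{Proof of Proposition~\ref{prop:inner}}\label{sec:inner}

Fix a period $k$ and a pair $x$. Define the error at $x$ and its rescaling by
\[
\Delta_t:=Q_{k,t}(x)-(\T Q_k)(x),\qquad Z_t:=(\lambda+t-1)\Delta_t .
\]
Multiplied by $\lambda+t$, the update rule becomes
\[
Z_{t+1}=(\lambda+t)\Delta_t+\beta\,\mathbf 1\{x_t=x\}\big(y_t-Q_{k,t}(x)\big).
\]
Let $\E_t$ and $\Var_t$ denote the mean and variance given everything before step $t$ of period $k$. The event $x_t=x$ has conditional probability $d(x)$. Given this event, $y_t-Q_{k,t}(x)$ has conditional mean $-\Delta_t$, and its magnitude is at most $2H$ by \eqref{eq:box}. Since $1\le\beta d(x)\le\lambda$, we obtain
\begin{equation}\label{eq:two}
|\E_tZ_{t+1}|=\big(\lambda+t-\beta d(x)\big)|\Delta_t|\le|Z_t|,
\qquad
\Var_tZ_{t+1}\le4\beta^2d(x)H^2\le\lambda H^2 .
\end{equation}
A second moment is the squared mean plus the variance, so
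\begin{equation}\label{eq:walk}
\E Z_{t+1}^2\le\E Z_t^2+\lambda H^2 .
\end{equation}
By \eqref{eq:box}, $|Z_0|\le2(\lambda-1)H$. Summing \eqref{eq:walk} over $t<N$ therefore gives
\[
(\lambda+N-1)^2\,\E\Delta_N^2=\E Z_N^2
\le4(\lambda-1)^2H^2+N\lambda H^2\le4\lambda H^2(\lambda+N-1).
\]
Thus each of the $n$ entries of $Q_{k+1}-\T Q_k$ has second moment at most $4\lambda H^2/N$. The claim follows because $\E\|X\|_\infty\le(\E\|X\|_2^2)^{1/2}$ for any random vector $X$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

By the two propositions,
\[
\E\|Q_T-Q^*\|_\infty\le2H\gamma^T+2H^2\sqrt{n\lambda/N}.
\]
The first term is at most $\varepsilon/2$ when $T\ge T_\varepsilon$. The second is at most $\varepsilon/2$ when $N\ge16n\lambda H^4/\varepsilon^2$, and this threshold equals $256nLH^4/(c^2\varepsilon^2)=cN_\varepsilon/8$. \hfill$\blacksquare$

\subsection{Proofs of Lemma~\ref{lem:policy} and Theorem~\ref{thm:policy}}

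Put $\pi=\pi_Q$ and $\delta=\|Q-Q^*\|_\infty$. Because $\pi$ is greedy, $V^*(s)\le Q(s,\pi(s))+\delta\le Q^*(s,\pi(s))+2\delta$. Subtracting $V^\pi(s)$ and using the Bellman equations for $Q^*$ and $V^\pi$ gives
\[
0\le V^*(s)-V^\pi(s)\le2\delta+\gamma\sum_{s'}P_{\pi(s)}(s,s')\big(V^*(s')-V^\pi(s')\big)
\le2\delta+\gamma\|V^*-V^\pi\|_\infty .
\]
Maximizing over $s$ and rearranging proves the lemma. Theorem~\ref{thm:policy} follows from the lemma and Theorem~\ref{thm:main} at accuracy $\varepsilon'$. \hfill$\blacksquare$

\section{Discussions}

Sampling enters the proof only through the one-step bounds \eqref{eq:two}. The argument is therefore unchanged if the sampling distribution depends on the past, provided its values stay in $[c,L]$. It does rely on bounded rewards. It also does not cover a single Markovian trajectory, where a pair may be unreachable in one step; for that setting see \citet{wille}. As \citet{lixuyu} point out, the factor $1/\ln\gamma^{-1}$ makes the horizon dependence of \eqref{eq:count} of order $(1-\gamma)^{-5}$, and we do not improve it.

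The dependence on $n$ can be improved. Since \eqref{eq:two} holds entry by entry, the square in \eqref{eq:walk} may be replaced by a hyperbolic cosine. The appendix, which is not needed for any result above, shows that $N\ge1024\,L\ln(3n)H^4/(c^2\varepsilon^2)$ then suffices in Theorem~\ref{thm:main}. Under uniform sampling this is of order $n\ln n$, whereas the bounds for PQ-learning tabulated by \citet{wille} are at least quadratic in $n$. Nearly linear bounds were already known for variants that use ordered sweeps \citep{lixuyu} or reverse experience replay \citep{agarwal}.

\appendix
\section{A Sharper Inner Bound}

\begin{proposition}\label{prop:log}
Let $\ell:=\ln(3n)$. For every $N\ge1$ and every period $k$,
\[
\E\|Q_{k+1}-\T Q_k\|_\infty\le4H\sqrt{\lambda\ell/N}.
\]
\end{proposition}

\noindent\emph{Proof.}
We apply the standard exponential-moment bound for a maximum. By \eqref{eq:box} the left side is at most $2H$, so we may assume $N\ge\lambda\ell$. Put $m=\lambda+N-1\ge N$ and $\theta=H^{-1}\sqrt{\ell/(\lambda m)}$. Then $\theta\le1/(\lambda H)\le1/(8\beta H)$.

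In the notation of Section~\ref{sec:inner}, the centered increment $\xi_t=Z_{t+1}-\E_tZ_{t+1}$ satisfies $|\xi_t|\le4\beta H$ and $\E_t\xi_t^2\le\lambda H^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\E_te^{\pm\theta\xi_t}\le e^{\theta^2\lambda H^2}$. The first bound in \eqref{eq:two} then yields
\[
\E_t\cosh(\theta Z_{t+1})\le e^{\theta^2\lambda H^2}\cosh(\theta Z_t).
\]
Iterate from $\cosh(\theta Z_0)\le e^{2\theta\lambda H}$, and write $Z_N(x)$ to show the dependence on the pair. By Jensen's inequality,
\[
\exp\Big(\theta\,\E\max_x|Z_N(x)|\Big)\le2\sum_x\E\cosh\big(\theta Z_N(x)\big)
\le\exp\big(\ell+2\theta\lambda H+m\theta^2\lambda H^2\big).
\]
Hence $\E\max_x|Z_N(x)|\le2H\sqrt{\lambda m\ell}+2\lambda H\le4H\sqrt{\lambda m\ell}$, where the last step uses $\lambda\le m$ and $\ell\ge1$. Dividing by $m$ and using $m\ge N$ proves the claim. \hfill$\blacksquare$

\medskip
With this value of $\eta$ in Proposition~\ref{prop:outer}, we obtain $\E\|Q_T-Q^*\|_\infty\le\varepsilon$ whenever $T\ge T_\varepsilon$ and $N\ge64\lambda\ell H^4/\varepsilon^2=1024\,L\ln(3n)H^4/(c^2\varepsilon^2)$.

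\end{document}
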